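# A Short Proof of the Convergence Rates for Varying-Coefficient Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Wang introduced a two-step spline estimator for the varying-coefficient additive model with densely observed functional responses, and gave $L^2$ rates for its additive components and coefficient functions. We give a short, self-contained proof of both rates under their assumptions, the second whenever the stated bound tends to zero. An example shows that the second result is false if this proviso is simply omitted. Our proof also improves the second bound by the ratio of the largest to the average number of measurements per subject. The main step truncates the eigenvalues of each subject's Gram matrix, so that the dependence between the two estimation steps can be handled deterministically.

**Key Words:** B-splines, functional data, generated regressors, Gram matrix, spectral truncation.

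## 1 INTRODUCTION

The varying-coefficient model (Hoover et al. (1998)) and the additive model (Stone (1985)) relax linear regression in different directions. For a random curve $W(t)$ and covariates $\mathbf Z=(Z_1,\ldots,Z_d)^\top$, Zhang & Wang (2015) combined them in the *varying-coefficient additive model*

$$m(t,\mathbf z)=E\{W(t)\mid \mathbf Z=\mathbf z\}=\beta_0(t)+\sum_{k=1}^d\beta_k(t)\phi_k(z_k).\tag{1}$$

They estimate the $\phi_k$ by an additive fit to the time-integrated responses, and then the $\beta_k$ by a varying-coefficient fit on the estimated $\phi_k$. Their two theorems give the $L^2$ errors of these steps. Our numbered references to their work, and our comments on it, concern the manuscript of October 30, 2013.

Their proof splits each estimator into approximation and stochastic parts, and controls numerical integration through moments of spacings. It rests on two eigenvalue lemmas whose proofs are omitted in favour of a reference to Huang et al. (2004). The second lemma is the delicate one, because the estimated covariates depend on the same time points at which they are then used.

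In this paper, a single second-moment inequality and a single eigenvalue inequality serve both steps, and no intermediate estimator is needed. To deal with the estimated covariates, we cap the eigenvalues of each subject's Gram matrix. The cap costs only a constant factor on average, and it gives a lower bound valid for all perturbations of the covariates at once. Under the original assumptions we obtain the first theorem as stated, and a sharper form of the second whenever its bound tends to zero. Apart from textbook facts, the proofs quote only the Golden–Thompson inequality.

Later work on model (1) includes three-step spline estimation for locally stationary series (Hu et al. (2016)), local linear estimation (Hu et al. (2020)) and M-estimation (Hu et al. (2021)), all of which concern other estimators. Our use of orthonormal bases with matrix concentration follows Cohen et al. (2013), Belloni et al. (2015) and Chen & Christensen (2015). The eigenvalue inequality is the matrix Chernoff bound of Ahlswede & Winter (2002), see also Tropp (2012), and we include its proof. Truncation is a familiar route to lower eigenvalue bounds (Koltchinskii & Mendelson (2015), Oliveira (2016)), and Minsker (2018) truncates the spectra of matrix summands. The trapezoidal rule at random nodes was studied by Yakowitz et al. (1978), and nearest-neighbour integration weights are applied to functional data by Kassi & Patilea (2025). What we add is the use of spectral truncation to separate the two steps, and the shorter argument that results.

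Section 2 recalls the estimator, Section 3 states the results, and Section 4 comments on the proof. Assumptions and proofs occupy Appendices A and B.

## 2 METHODOLOGY

Time and each covariate range over $[0,1]$, and model (1) is normalized by

$$E\{\phi_k(Z_k)\}=0,\qquad \int_0^1\beta_k(t)\,dt=1,\qquad k=1,\ldots,d.\tag{2}$$

### 2.1 Estimation

For $i=1,\ldots,n$ and $j=1,\ldots,N_i$, we observe $\mathbf Z_i$, $T_{ij}$ and

$$Y_{ij}=m(T_{ij},\mathbf Z_i)+\delta_{ij},\qquad \delta_{ij}=U_i(T_{ij})+e_{ij}.$$

The $\mathbf Z_i$, $U_i$ and $e_{ij}$ are copies of $\mathbf Z$, of a measurable zero-mean process $U$, and of a zero-mean error with variance $\sigma^2<\infty$. All the $\mathbf Z_i$, $U_i$, $T_{ij}$ and $e_{ij}$ are mutually independent, and the $N_i$ are nonrandom.

Let $G_k$ ($1\le k\le d$) and $H_k$ ($0\le k\le d$) be the spline spaces used for $\phi_k$ and $\beta_k$. Their orders are fixed, and their knots may depend on $n$. Write $K_A\ge1$ and $K_C\ge1$ for the largest numbers of interior knots among the $G_k$ and the $H_k$, respectively.

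**Step I**

Let $(T^*_{ij},Y^*_{ij})$ be the data of subject $i$ in time order, and form the trapezoidal sum

$$\tilde Y_i=\frac12\sum_{j=1}^{N_i-1}(Y^*_{ij}+Y^*_{i,j+1})(T^*_{i,j+1}-T^*_{ij})+Y^*_{i1}T^*_{i1}+Y^*_{i,N_i}(1-T^*_{i,N_i}).\tag{3}$$

Minimize $\sum_i\{\tilde Y_i-\mu_0-\sum_{k=1}^d\mu_k(Z_{ik})\}^2$ over $\mu_0\in\mathbb R$ and $\mu_k\in G_k$. From any minimizer, set

$$\hat\phi_k=\hat\mu_k-\frac1n\sum_{i=1}^n\hat\mu_k(Z_{ik}).$$

**Step II**

Put $\phi_0=\hat\phi_0=1$, and let $(\check\beta_0,\ldots,\check\beta_d)$ minimize

$$\sum_{i=1}^n\sum_{j=1}^{N_i}\Big\{Y_{ij}-\sum_{k=0}^d\hat\phi_k(Z_{ik})\nu_k(T_{ij})\Big\}^2$$

over $\nu_k\in H_k$. The estimates are $\hat\beta_0=\check\beta_0$ and, for $k\ge1$, $\hat\beta_k=\check\beta_k/c_k$ with $c_k=\int_0^1\check\beta_k(t)\,dt$. If $c_k=0$, any convention may be used.

### 2.2 Remarks

The estimates depend only on the spline spaces, so we are free to replace B-splines by orthonormal bases. In Step I this also lets us remove the constant function from each $G_k$. Without that removal the Gram matrix is singular, since each block of B-splines sums to a constant.

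The weight of $Y_{ij}$ in (3) is the length of the set of points whose nearest measurement time is $T_{ij}$. Thus, if $j(t)$ indexes the time of subject $i$ nearest to $t$,

$$\tilde Y_i=\int_0^1Y_{i,j(t)}\,dt.\tag{4}$$

## 3 ASYMPTOTIC PROPERTIES

We write $\|\cdot\|_2$ for the norm of $L^2[0,1]$ and $\|\cdot\|_\infty$ for the supremum norm.

### 3.1 Component functions

Define

$$\rho_A=\sum_{k=1}^d\inf_{\mu\in G_k}\|\phi_k-\mu\|_\infty,\qquad a_n=\frac{K_A}{n}+\Big(\frac1n\sum_{i=1}^nN_i^{-2}\Big)^2+\rho_A^2.$$

THEOREM 1. *Under Assumptions 1, 2, 4–6, 8 and 9 in Appendix A, for $k=1,\ldots,d$,*

$$\|\hat\phi_k-\phi_k\|_2^2+\frac1n\sum_{i=1}^n\{\hat\phi_k(Z_{ik})-\phi_k(Z_{ik})\}^2=O_p(a_n).$$

*Remark 1.* The bound on the first term is Theorem 1 of Zhang & Wang (2015). The bound on the second is all that we shall use about Step I when analysing Step II.

### 3.2 Coefficient functions

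Let $N_s=\sum_iN_i$, $\bar N=N_s/n$ and $N_{\max}=\max_iN_i$. Define

$$\rho_C=\sum_{k=0}^d\inf_{\nu\in H_k}\|\beta_k-\nu\|_\infty,\qquad \tau=K_C+N_{\max},\qquad b_n=\rho_C^2+\frac{\tau}{\bar N}\,a_n.$$

THEOREM 2. *Let Assumptions 1, 2 and 4–10 in Appendix A hold, and let $k\in\{0,\ldots,d\}$. If $b_n\to0$, then*

$$\|\hat\beta_k-\beta_k\|_2^2=O_p(b_n).$$

*Without any condition on $b_n$, we have $\min(1,\|\hat\beta_k-\beta_k\|_2^2)=O_p(b_n)$.*

*Remark 2.* The bound in Theorem 2 of Zhang & Wang (2015) is $O_p(B_n)$, where

$$B_n=\frac{K_C}{N_s}+\frac{\sum_iN_i^2}{N_s^2}+\frac{N_{\max}}{\bar N}\rho_C^2+\frac{K_CN_{\max}+N_{\max}^2+\bar NN_{\max}}{\bar N^2}\,a_n.$$

Termwise comparison gives $b_n\le(\bar N/N_{\max})B_n\le B_n$. Our theorem therefore contains theirs in every case where $B_n\to0$, that is, whenever theirs asserts convergence. This includes the settings of their Remark 4.

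*Remark 3.* Their statement assumes $\rho_A\to0$ but not $B_n\to0$, and read literally it is false, because $c_k$ may tend to zero. Take $d=1$, $Z$ uniform, $\phi_1(z)=z-1/2$, $\beta_0=0$, $U=0$, standard normal errors and $N_i=n$. Let the density of the times and the coefficient function be

$$f_T(t)=1+\tfrac12\cos4\pi t,\qquad \beta_1(t)=1-4\cos4\pi t+\sin2\pi t.$$

Use the single knot $1/2$, with linear splines for $G_1$ and step functions for $H_0$ and $H_1$. All their assumptions hold, $\rho_A=0$, and $B_n$ is bounded.

By Theorem 1 and finite dimensionality, $\|\hat\phi_1-\phi_1\|_\infty=o_p(1)$. On each half of $[0,1]$, Step II is a simple linear regression on $\hat\phi_1(Z_i)$. By the law of large numbers, its slope converges in probability to the mean of $\beta_1(T)$ given that $T$ lies in that half. These two means are $5/(3\pi)$ and $-5/(3\pi)$. Hence $\|\check\beta_1\|_2\to5/(3\pi)$ and $c_1\to0$, so $\|\hat\beta_1-\beta_1\|_2\to\infty$ in probability. The minimum with 1 in Theorem 2 therefore cannot be deleted in general.

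## 4 DISCUSSIONS

The proof uses neither the stability theory of B-splines nor moments of spacings. The only property of splines that it needs, beyond their containing the constants, is the supremum bound in Lemma 2. In Step I, the integration bias, the spline bias and the variance come from one application of Lemma 3.

In Step II, a single number $\tau$ controls both the noise and the design of a subject, through inequality (7). Capping the subject's Gram matrix at a multiple of $\tau$ makes the effect of the estimated covariates proportional to $\tau$ times their total squared error. No supremum bound on $\hat\phi_k$, leave-one-out argument or higher moment of the noise is required.

We do not decide whether the untruncated bound holds when $\rho_C\to0$ but $b_n$ does not tend to zero. In that case $B_n$ does not tend to zero either.

## APPENDIX A: Assumptions

The numbering is that of Zhang & Wang (2015), and each condition below is theirs or follows from theirs. The dimension $d$, the functions in (1) and the distributions do not change with $n$.

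*Assumption 1.* The $T_{ij}$ have a common density $f_T$ on $[0,1]$, with $0<m_T\le f_T\le M_T<\infty$.

*Assumption 2.* The density $p$ of $\mathbf Z$ on $[0,1]^d$ satisfies $0<m_p\le p\le M_p<\infty$.

*Assumption 3.* Every $N_i$ tends to infinity with $n$.

*Assumption 4.* Each of $\beta_0,\ldots,\beta_d$ has a bounded second derivative.

*Assumption 5.* $\sup_tE\{U(t)^2\}<\infty$.

*Assumption 6.* Each of $\phi_1,\ldots,\phi_d$ is bounded.

*Assumption 7.* With $\Phi(\mathbf z)=(1,\phi_1(z_1),\ldots,\phi_d(z_d))^\top$, the matrix $E\{\Phi(\mathbf Z)\Phi(\mathbf Z)^\top\}$ is positive definite.

*Assumption 8.* In every $G_k$ and $H_k$, the ratio of the longest to the shortest knot interval is bounded uniformly in $n$.

*Assumption 9.* $K_A\log K_A/n\to0$.

*Assumption 10.* $nN_{\max}^2K_C\log K_C/N_s^2\to0$.

Assumption 3 is listed only for comparison and is not used. The original Assumptions 9 and 10 also require the numbers of knots within each step to be of the same order, which we do not need.

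## APPENDIX B: Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $i$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, and $A\le B$ when $B-A$ is positive semidefinite.

**Errors from numerical integration**

Put $\tilde\beta_0=\int_0^1\beta_0(t)\,dt$.

LEMMA 1. *Under Assumptions 1 and 4–6, $E(\tilde Y_i^2)\le C$ and*

$$\Big|E(\tilde Y_i\mid\mathbf Z_i)-\tilde\beta_0-\sum_{k=1}^d\phi_k(Z_{ik})\Big|\le CN_i^{-2}.$$

*Proof.* Let $q=m(\cdot,\mathbf Z_i)$ and $s(t)=t-T_{i,j(t)}$. Given $\mathbf Z_i$ and the times, $Y_{ij}$ has mean $q(T_{ij})$ and second moment at most $C$. By (4) and Jensen's inequality, $E(\tilde Y_i^2)\le C$. The conditional mean of $\tilde Y_i$ is $\int q\{t-s(t)\}\,dt$, while $\int q=\tilde\beta_0+\sum_{k=1}^d\phi_k(Z_{ik})$ by (2).

Taylor's formula gives $|q(t)-q\{t-s(t)\}-q'(t)s(t)|\le Cs(t)^2$. The squared distance $s^2$ is continuous and piecewise quadratic with derivative $2s$, so $2\int q's=[q's^2]_0^1-\int q''s^2$. Hence

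$$\Big|\int_0^1\big[q(t)-q\{t-s(t)\}\big]dt\Big|\le C\Big\{s(0)^2+s(1)^2+\int_0^1s(t)^2dt\Big\}.$$

For every $t$ and $x>0$, Assumption 1 gives $\mathrm{pr}\{|s(t)|>x\}\le e^{-m_TN_ix}$, and so $E\{s(t)^2\}\le2(m_TN_i)^{-2}$. Averaging over the times, which are independent of $\mathbf Z_i$, finishes the proof. □

**Three standard inequalities**

LEMMA 2. *Under Assumption 8, let the entries of $\Psi$ be an $L^2[0,1]$-orthonormal basis of a subspace of $G_k$. Then $\sup_t|\Psi(t)|^2\le CK_A$, and the subspace has dimension at most $CK_A$. The same holds for $H_k$, with $K_C$ in place of $K_A$.*

*Proof.* Each knot interval has length at least $c/K_A$. Equivalence of norms on polynomials of fixed degree, rescaled to each interval, gives $\|\mu\|_\infty^2\le CK_A\|\mu\|_2^2$ for $\mu\in G_k$. Taking $\mu=\Psi(t)^\top\Psi(\cdot)$ yields $|\Psi(t)|^4\le CK_A|\Psi(t)|^2$. The dimension equals $\int|\Psi|^2$. □

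LEMMA 3. *Let $(x_j,\xi_j)$ be finitely many independent pairs, each consisting of a vector and a scalar, with $|x_j|^2\le R$ and $E(x_jx_j^\top)\le\lambda I$. Put $\kappa_j^2=E\{E(\xi_j\mid x_j)^2\}\le E(\xi_j^2)$. Then*

$$E\Big|\sum_jx_j\xi_j\Big|^2\le R\sum_jE(\xi_j^2)+\lambda\Big(\sum_j\kappa_j\Big)^2.$$

*Proof.* The first term bounds the total variance. For a unit vector $v$, the Cauchy–Schwarz inequality gives $v^\top E(x_j\xi_j)=E\{v^\top x_j\,E(\xi_j\mid x_j)\}\le\lambda^{1/2}\kappa_j$. So the second term bounds the squared norm of the mean. □

LEMMA 4. *Let $A_1,\ldots,A_n$ be independent symmetric $J\times J$ matrices with $0\le A_i\le RI$ and $\lambda_1w_iI\le E(A_i)\le\lambda_2w_iI$, for positive constants $R,\lambda_1,\lambda_2,w_i$. Put $w=\sum_iw_i$. Outside an event of probability at most $2J\exp\{-\lambda_1w/(4R)\}$,*

$$\tfrac14\lambda_1wI\le\sum_iA_i\le3\lambda_2wI.$$

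*Proof.* Rescale so that $R=1$. The inequality of Golden (1965) and Thompson (1965) states that $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$ for real symmetric $A$ and $B$. Using it and independence to remove one summand at a time, we get

$$E\,\mathrm{tr}\exp\Big(\pm\sum_iA_i\Big)\le J\prod_i\lambda_{\max}\{E\exp(\pm A_i)\}.$$

On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. The right side is therefore at most $Je^{-\lambda_1w/2}$ for the minus sign and $Je^{2\lambda_2w}$ for the plus sign. An eigenvalue of $\sum_iA_i$ below $\lambda_1w/4$ makes the first trace exceed $e^{-\lambda_1w/4}$, and one above $3\lambda_2w$ makes the second exceed $e^{3\lambda_2w}$. Markov's inequality completes the proof. □

**Theorem 1**

Let $\Psi_k$ be an orthonormal basis of $\{\mu\in G_k:\int_0^1\mu=0\}$, and put

$$V(\mathbf z)=(1,\Psi_1(z_1)^\top,\ldots,\Psi_d(z_d)^\top)^\top,\qquad V_i=V(\mathbf Z_i),\qquad\Gamma=\sum_iV_iV_i^\top.$$

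The entries of $V$ span the additive spline space of Step I, and they are orthonormal for Lebesgue measure on $[0,1]^d$. Thus $m_pI\le E(V_iV_i^\top)\le M_pI$ by Assumption 2, and $|V_i|^2\le CK_A$ by Lemma 2.

*Proof of Theorem 1.* Assumption 9 implies $K_A\log(2K_A)/n\to0$. By Lemma 4 with $w_i=1$, with probability tending to one,

$$cnI\le\Gamma\le CnI.\tag{5}$$

On this event the fitted function is $V^\top\hat\alpha$, where $\hat\alpha=\Gamma^{-1}\sum_iV_i\tilde Y_i$.

Let $\mu_k\in G_k$ be a best uniform approximation to $\phi_k$. Comparison with the zero function shows that $\|\mu_k\|_\infty\le2\|\phi_k\|_\infty$. Define $\alpha$ by $V(\mathbf z)^\top\alpha=\tilde\beta_0+\sum_{k=1}^d\mu_k(z_k)$, and put $\xi_i=\tilde Y_i-V_i^\top\alpha$. By Lemma 1, $E(\xi_i^2)\le C$ and $|E(\xi_i\mid\mathbf Z_i)|\le CN_i^{-2}+\rho_A$. Lemma 3 then gives

$$E\Big|\sum_iV_i\xi_i\Big|^2\le CnK_A+C\Big(\sum_iN_i^{-2}+n\rho_A\Big)^2\le Cn^2a_n.$$

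Since $\hat\alpha-\alpha=\Gamma^{-1}\sum_iV_i\xi_i$, it follows from (5) that $|\hat\alpha-\alpha|^2=O_p(a_n)$.

It remains to centre the components. Write $P_nu=n^{-1}\sum_iu(Z_{ik})$, let $\hat\alpha_k$ and $\alpha_k$ be the blocks belonging to $\Psi_k$, and put

$$u_k=\Psi_k^\top(\hat\alpha_k-\alpha_k)+(\mu_k-\phi_k).$$

Orthonormality gives $\|u_k\|_2^2=O_p(a_n)$, and the upper bound in (5) gives $P_n(u_k^2)=O_p(a_n)$. The functions $u_k$ and $\hat\mu_k-\phi_k$ differ by a constant, so

$$\hat\phi_k-\phi_k=u_k-P_nu_k-P_n\phi_k.$$

Finally, $(P_nu_k)^2\le P_n(u_k^2)$, and $(P_n\phi_k)^2=O_p(1/n)=O_p(a_n)$ by (2). Both bounds follow. □

**Theorem 2**

Let $\Theta_k$ be an orthonormal basis of $H_k$, and put

$$x_{ij}=(\Theta_0(T_{ij})^\top,\ldots,\Theta_d(T_{ij})^\top)^\top,\qquad M_i=\sum_{j=1}^{N_i}x_{ij}x_{ij}^\top.$$

For $u\in\mathbb R^{d+1}$, let $D(u)$ be the diagonal matrix that multiplies the $k$th block by $u_k$. Its operator norm is at most $|u|$. Write $\Phi_i=\Phi(\mathbf Z_i)$ and $D_i=D(\Phi_i)$. The $D_i$ are uniformly bounded and independent of the times.

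By Lemma 2 and Assumption 1,

$$|x_{ij}|^2\le CK_C,\qquad E(x_{ij}x_{ij}^\top)\le(d+1)M_TI.\tag{6}$$

So whenever the pairs $(x_{ij},\xi_j)$, $j=1,\ldots,N_i$, are independent and identically distributed, Lemma 3 gives

$$E\Big|\sum_jx_{ij}\xi_j\Big|^2\le C(K_CN_i+N_i^2)E(\xi_1^2)\le C\tau N_iE(\xi_1^2).\tag{7}$$

The following lemma is the main step.

LEMMA 5. *Suppose that Assumptions 1 and 6–8 hold and that $\tau\log(2K_C)/N_s\to0$. With probability tending to one, simultaneously for all $u_1,\ldots,u_n\in\mathbb R^{d+1}$,*

$$\sum_iD(u_i)M_iD(u_i)\ge\Big(cN_s-C\tau\sum_i|u_i-\Phi_i|^2\Big)I.$$

*Proof.* For a vector $v$ with blocks $v_0,\ldots,v_d$, let $h=(\Theta_0^\top v_0,\ldots,\Theta_d^\top v_d)^\top$. Then $\int|h|^2=|v|^2$ and

$$v^\top E(D_iM_iD_i)v=N_i\int_0^1h(t)^\top E(\Phi_i\Phi_i^\top)h(t)f_T(t)\,dt.$$

Hence $c_*N_iI\le E(D_iM_iD_i)\le CN_iI$ for some constant $c_*>0$. Next, (6) and (7) with $\xi_j=x_{ij}^\top v$ give $E|M_iv|^2\le C\tau N_i|v|^2$. As $D_i$ is bounded and independent of $M_i$, we get $E(D_iM_i^2D_i)\le C_*\tau N_iI$ for some constant $C_*$.

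Put $L=2C_*/c_*$, and let $M_i^\circ$ be obtained from $M_i$ by replacing each eigenvalue $y$ by $\min(y,L\tau)$. Since $y-y^2/(L\tau)\le\min(y,L\tau)\le y$ for $y\ge0$,

$$M_i-\frac{M_i^2}{L\tau}\le M_i^\circ\le M_i,\qquad 0\le M_i^\circ\le L\tau I.$$

The independent matrices $A_i=D_iM_i^\circ D_i$ therefore satisfy $0\le A_i\le C\tau I$ and $\frac12c_*N_iI\le E(A_i)\le CN_iI$. By Lemma 4 with $w_i=N_i$, we have $\sum_iA_i\ge\frac18c_*N_sI$ outside an event of probability at most $CK_C\exp(-cN_s/\tau)$, which tends to zero.

The rest is deterministic. For any $A\ge0$ we have $(y+z)^\top A(y+z)\ge\frac12y^\top Ay-z^\top Az$. Apply this with $A=M_i^\circ$, $y=D_iv$ and $z=D(u_i-\Phi_i)v$ to obtain

$$D(u_i)M_iD(u_i)\ge D(u_i)M_i^\circ D(u_i)\ge\tfrac12A_i-L\tau|u_i-\Phi_i|^2I.$$

Summing over $i$ proves the lemma. □

*Proof of Theorem 2.* Suppose first that $b_n\to0$. Put

$$\hat\Phi_i=(1,\hat\phi_1(Z_{i1}),\ldots,\hat\phi_d(Z_{id}))^\top,\qquad\hat D_i=D(\hat\Phi_i),\qquad\Delta=\sum_i|\hat\Phi_i-\Phi_i|^2.$$

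Theorem 1 gives $\Delta=O_p(na_n)$. Since $na_n\ge1$ and $\tau na_n\le N_sb_n$, we have

$$\tau(1+\Delta)=O_p(N_sb_n).\tag{8}$$

*Gram matrix:* The design matrix $X$ of Step II has rows $x_{ij}^\top\hat D_i$, so $X^\top X=\sum_i\hat D_iM_i\hat D_i$. The growth condition of Lemma 5 holds, because $\tau/N_s\le b_n\to0$ and, by Assumption 10,

$$\frac{\tau\log K_C}{N_s}\le\frac{2N_{\max}K_C\log K_C}{N_s}\le\frac{2nN_{\max}^2K_C\log K_C}{N_s^2}\to0.$$

Taking $u_i=\hat\Phi_i$ in Lemma 5 and using (8), we find that, with probability tending to one,

$$X^\top X\ge cN_sI.\tag{9}$$

*Approximation error:* Let $\nu_k=\Theta_k^\top g_k$ be a best uniform approximation to $\beta_k$ from $H_k$, so that $\|\nu_k\|_\infty\le2\|\beta_k\|_\infty$. Stacking the $g_k$ and the observations, we have $Y=Xg+\delta+r$, where

$$r_{ij}=\sum_{k=0}^d\big[(\beta_k-\nu_k)(T_{ij})\,\phi_k(Z_{ik})+\nu_k(T_{ij})\,(\phi_k-\hat\phi_k)(Z_{ik})\big].$$

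By (8), $|r|^2\le C(N_s\rho_C^2+N_{\max}\Delta)=O_p(N_sb_n)$.

*Stochastic error:* Put $S_i=\sum_jx_{ij}\delta_{ij}$. Apply (7) conditionally on $U_i$, with $\xi_j=\delta_{ij}$, and then use Assumption 5. This gives $E|S_i|^2\le C\tau N_i$. The vectors $D_iS_i$ are independent with mean zero, so both $|\sum_iD_iS_i|^2$ and $\sum_i|S_i|^2$ have expectation at most $C\tau N_s$. By the Cauchy–Schwarz inequality and (8),

$$|X^\top\delta|^2=\Big|\sum_i\hat D_iS_i\Big|^2\le2\Big|\sum_iD_iS_i\Big|^2+2\Delta\sum_i|S_i|^2=O_p(N_s^2b_n).$$

*Conclusion:* The least squares coefficients satisfy $\hat g-g=(X^\top X)^{-1}X^\top(\delta+r)$. The squared operator norm of $(X^\top X)^{-1}X^\top$ is $1/\lambda_{\min}(X^\top X)$. On the event (9), therefore,

$$|\hat g-g|^2\le CN_s^{-2}|X^\top\delta|^2+CN_s^{-1}|r|^2=O_p(b_n).$$

By orthonormality, $\|\check\beta_k-\beta_k\|_2^2\le2|\hat g-g|^2+2\rho_C^2=O_p(b_n)$, which settles the case $k=0$. For $k\ge1$, (2) gives $|c_k-1|\le\|\check\beta_k-\beta_k\|_2=o_p(1)$. The first assertion now follows from

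$$\hat\beta_k-\beta_k=c_k^{-1}\{(\check\beta_k-\beta_k)+(1-c_k)\beta_k\}.$$

If the second assertion failed, there would be $\varepsilon>0$ and a subsequence $n_l$ along which $\min(1,\|\hat\beta_k-\beta_k\|_2^2)>l\,b_{n_l}$ with probability at least $\varepsilon$. This forces $b_{n_l}<1/l$, and so contradicts the first assertion applied along that subsequence. □
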